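# A Recursion-Free Convergence Proof for Communication Efficient Federated Generalized Tensor Factorization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Federated tensor factorization lets medical institutions learn shared phenotypes while patient records stay on site. The FedGTF-EF algorithm of Ma, Zhang, Lou, Xiong and Ho lowers its communication cost by updating one random factor at a time and compressing each update with error-feedback. We give a short, self-contained proof of their main convergence theorem, with the same step size and with constants that are equal or smaller. The standard proof sets up, tunes and solves a recursion for the error memory. We replace that stage by one triangle inequality, in a seminorm that sees only the sampled blocks of an entire run. We also make explicit a smoothness condition used in the original proof, and show by example that the theorem fails without it.

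## KEYWORDS

Tensor Factorization, Federated Learning, Error-Feedback, Convergence Analysis

## 1 INTRODUCTION

Electronic health records relate patients to diagnoses, procedures and medications, so they form tensors whose low-rank factors describe phenotypes. When several hospitals hold the records, the factors must be computed by exchanging messages, and uploading these messages can be the dominant cost. Ma et al. [6] address this with FedGTF-EF. Their main result [6, Theorem 4.1] says that, for smooth objectives, it retains the $O(1/\sqrt{KT})$ rate of uncompressed stochastic gradient descent (SGD) with $K$ clients and $T$ iterations.

Their analysis follows Karimireddy et al. [5], whose argument is the simplest earlier one we know. One stage proves descent along a virtual sequence. The other bounds the error memory at every iteration. The second stage does more work than the theorem needs, because only a sum over time enters the final bound.

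### 1.1 Contributions

First, we bound this sum directly. Every nonzero residual that the algorithm reads was written earlier, and no written residual is read twice. So the total squared size of what is read is at most that of what is written. This puts the same norm on both sides of one inequality, and no recursion has to be solved.

Second, we derive [6, Theorem 4.1] from this bound for all values of its parameters (Theorem 4.1). The proof invokes no earlier result about error-feedback.

Third, we clarify the hypotheses. The proof in [6] uses two conditions that its list of assumptions does not spell out: a Lipschitz bound between points that differ in several blocks, and uncorrelated client noise. We state both, in forms no stronger than those used there. Proposition 4.2 shows that smoothness within each block cannot replace the first.

## 2 PRELIMINARIES AND BACKGROUND

### 2.1 Notation

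The variable is a tuple $A=(A_{(1)},\dots,A_{(D)})$ of matrices, called blocks. Table 1 lists the remaining notation.

**Table 1: Notation**

| Symbol | Definition |
|---|---|
| $\langle\cdot,\cdot\rangle$, $\lvert\cdot\rvert$ | Frobenius inner product and norm, of blocks or tuples |
| $\nabla_dF$ | Block $d$ of $\nabla F$ |
| $\bar X$ | Client average $\frac1K\sum_{k=1}^K X^k$ |
| $N$ | Number of iterations, $T+1$ |
| $F_0$ | Initial gap $F(A[0])-F^*$ |

### 2.2 Federated Generalized Tensor Factorization

Generalized tensor factorization [3] fits $D$ factor matrices to a tensor under an entrywise loss. Let $F$ be the objective, including any smooth regularizer. As in [6], the analysis does not use the tensor structure. We take $F$ to be any differentiable function with $F^*=\inf F>-\infty$.

FedGTF-EF [6, Algorithm 1 with Line 8] combines block randomization [1] with error-feedback. It starts from a fixed $A[0]$ and memories $E^k[0]=0$. At iteration $t=0,\dots,T$ it draws a block $d_t$ uniformly, independently of the history $\mathcal F[t]$ of the earlier iterations. Client $k$ computes a stochastic partial gradient $G^k[t]$, and the updates are

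$$
\begin{aligned}
\Delta^k_{(d_t)}[t]&=\mathtt{Compress}\big(E^k_{(d_t)}[t]+\gamma G^k_{(d_t)}[t]\big),\\
E^k[t+1]&=E^k[t]+\gamma G^k[t]-\Delta^k[t],\\
A[t+1]&=A[t]-\bar\Delta[t].
\end{aligned}\tag{1}
$$

Here $G^k[t]$ and $\Delta^k[t]$ are tuples that vanish outside block $d_t$.

### 2.3 Analyses of SGD with Error-Feedback

**Virtual iterates.** Error-feedback goes back to Seide et al. [10]. Subtracting the memory from the iterate gives a sequence that takes uncompressed steps. This device comes from [5, 11], building on perturbed iterate analysis [7], and we retain it. The form of the step size and of the final bound comes from the distributed analysis of Zheng et al. [14].

**Existing memory bounds.** The standard bound [5, Lemma 3] takes three steps. 1) Young's inequality with a free parameter gives a recursion for the squared memory. 2) The recursion is unrolled into a geometric series. 3) The parameter is tuned to the compressor. With random blocks one must also account for memories that wait unchanged, and [6, Lemma B.1] states this extension without proof. Time-summed bounds appear in [2, 12], where they too are derived from a one-step recursion. Recent work on compressed momentum [8] keeps the two stages, and unrolls a recursion for the unsquared memory.

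**Small-gain arguments.** Bounding the norm of a whole signal by a fraction of itself is the small-gain idea from control theory [13]. It has been applied to optimization in, e.g., [4, 9]. Our contribution is a choice of seminorm for which this idea applies immediately to a block-wise memory.

## 3 PROPOSED METHOD

For square-integrable random sequences of tuples $X[0],\dots,X[T]$ and $Y[0],\dots,Y[T]$, define

$$
\langle X,Y\rangle_S=\mathbb E\sum_{t=0}^T\big\langle X_{(d_t)}[t],\,Y_{(d_t)}[t]\big\rangle,
\qquad \|X\|_S^2=\langle X,X\rangle_S .
$$

This is the $L^2$ inner product of the sampled blocks, so $\|\cdot\|_S$ satisfies the triangle inequality. If each $X[t]$ is determined by $\mathcal F[t]$, averaging over $d_t$ gives

$$
\|X\|_S^2=\frac1D\sum_{t=0}^T\mathbb E|X[t]|^2. \tag{2}
$$

Applied to a memory $E^k$, the seminorm measures exactly the residuals that are read. Applied to the gradients $\nabla F(A[t])$, it gives the stationarity measure of the theorem, by (2). We therefore carry out the whole proof in this seminorm.

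## 4 ALGORITHM ANALYSIS

This section states the results. Complete proofs are in the appendix.

### 4.1 Convergence Analysis

**Assumptions.** The numbering follows [6]. Write $\mathbb E_t$ for expectation given $\mathcal F[t]$ and $d_t$.

**Assumption 4.1.** *(Smoothness)*

*(a) If $A$ and $B$ differ in only one block, then $F(B)\le F(A)+\langle\nabla F(A),B-A\rangle+\frac L2|B-A|^2$.*

*(b) $|\nabla F(A)-\nabla F(B)|\le\Lambda|A-B|$ for the pairs $A=A[t]$, $B=A[t]-\bar E[t]$.*

**Assumption 4.2.** *(Unbiasedness) $\mathbb E_t\,G^k_{(d_t)}[t]=\nabla_{d_t}F(A[t])$.*

**Assumption 4.3.** *(Variance) Under $\mathbb E_t$, the errors $G^k_{(d_t)}[t]-\nabla_{d_t}F(A[t])$ of different clients are uncorrelated, and each has mean squared norm at most $\sigma_{d_t}^2$.*

**Assumption 4.4.** *(Gradient Bound) $|\nabla_dF(A[t])|^2\le\omega_d^2$.*

**Assumption 4.5.** *(Compression) There is $\delta\in(0,1]$ with $|\mathtt{Compress}(x)-x|^2\le(1-\delta)|x|^2$ for all $x$.*

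Put $\sigma^2=\sum_d\sigma_d^2$, $\omega^2=\sum_d\omega_d^2$ and $\beta=(1-\delta)^{1/3}/\delta^{2/3}$.

**Theorem 4.1.** *Under Assumptions 4.1–4.5, fix any $T\ge0$ and $\varrho>0$, and run (1) with*

$$
\gamma=\min\Big\{\frac1{2L},\ \frac{\varrho}{\sqrt{N/K}+\beta T^{1/3}}\Big\}.
$$

*If $A[\mathtt{Output}]$ is drawn uniformly from $A[0],\dots,A[T]$, then*

$$
\begin{aligned}
\mathbb E\Big[\frac1D\sum_{d=1}^D|\nabla_dF(A[\mathtt{Output}])|^2\Big]
\le{}&\frac{4LF_0}{N}+\Big[\frac{2F_0}{\varrho}+\frac{L\sigma^2\varrho}{D}\Big]\frac1{\sqrt{KN}}\\
&+\Big[\frac{2F_0}{\varrho}+\frac{8\Lambda^2\varrho^2(\sigma^2+\omega^2)}{D}\Big]\frac{\beta}{N^{2/3}} .
\end{aligned}\tag{3}
$$

**Remark 1.** The bound of [6, Theorem 4.1], in which the number of clients is printed as $M$, is

$$
\frac{8LF_0}{N}+\Big[\frac{4F_0}{\varrho}+\frac{2L\sigma^2\varrho}{D}\Big]\frac1{\sqrt{KN}}
+\Big[\frac{4F_0}{\varrho}+\frac{8L^2\varrho^2(\sigma^2+\omega^2)}{D}\Big]\frac{\beta}{N^{2/3}} .\tag{4}
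$$

It follows from (3) with $\Lambda=L$. The last coefficient is the same and the other four are halved.

**Remark 2.** The case $\Lambda=L$ covers every $F$ with an $L$-Lipschitz gradient, and it asks no more than the original proof does. In [6, Appendix B.1.3], $L=\max_dL_d$ is the largest block constant, and the step using Young's inequality relies on

$$
|\nabla_dF(A[t])-\nabla_dF(A[t]-\bar E[t])|\le L_d\,|\bar E_{(d)}[t]| .
$$

Squaring and summing over $d$ gives Assumption 4.1(b) with $\Lambda=L$. The same proof uses uncorrelated clients when it bounds the variance of their average by $\sigma_d^2/K$.

As printed, [6, Assumption 4.1] imposes the block-$d$ descent inequality on *all* pairs $A,B$. Taking $A_{(d)}=B_{(d)}$ then shows that $F$ depends only on block $d$, for every $d$. For $D\ge2$ this makes $F$ constant, a case Theorem 4.1 includes. If the assumption is instead read as part (a) alone, the claimed bound is false.

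**Proposition 4.2.** *There are smooth multi-block objectives and runs of (1), with the step size of Theorem 4.1, that satisfy Assumptions 4.1(a) and 4.2–4.5 but for which the left side of (3) exceeds (4). This remains true if each $\nabla_dF$ is required to be $L$-Lipschitz in the entire variable $A$.*

### 4.2 Comparison with Existing Proofs

Table 2 shows what is removed. Both routes use the virtual iterate, a telescoping descent inequality, one completed square and the substitution of the step size.

**Table 2: Steps of the two proofs**

| Task | Route of [5, 6] | This paper |
|---|---|---|
| Separate memory from gradient | Young's inequality, tuned to $\delta$ | Triangle inequality |
| Control accumulation over time | Unrolled recursion, geometric series | Residuals are read at most once |
| Handle unsampled blocks | Extension of the memory lemma | No separate step |
| Auxiliary parameters | Two | None |

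Our memory bound holds in sum over time rather than at each time, which is all the theorem needs. It carries the factor $T$ rather than $T+1$, and this yields the denominator $(T+1)^{2/3}$ in (4). Direct substitution of the step size into [6, eq. (9)] gives $T^{2/3}$ in the compression term.

## 5 CONCLUSION

Measured along the sampled blocks of a whole run, the error memory of FedGTF-EF is bounded by one triangle inequality. The main convergence theorem of [6] then follows from ordinary descent in the same seminorm. The separate results of [6] on proximal updates and periodic communication are not treated here.

## APPENDIX

## A PROOF OF THEOREM 4.1

### A.1 Auxiliary Variables

Let $\widetilde A[t]=A[t]-\bar E[t]$. By (1),

$$
\widetilde A[0]=A[0],\qquad \widetilde A[t+1]=\widetilde A[t]-\gamma\bar G[t]. \tag{5}
$$

Set $U[t]=\nabla F(A[t])$ and $V[t]=\nabla F(\widetilde A[t])$. By (2), the left side of (3) equals $\|U\|_S^2/N$.

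Assumptions 4.2–4.4 give $\mathbb E|G^k[t]|^2\le(\sigma^2+\omega^2)/D$. All seminorms below are therefore finite, since $|E^k[t+1]|\le|E^k[t]|+\gamma|G^k[t]|$ and $|V[t]|\le\omega+\Lambda|\bar E[t]|$.

### A.2 Memory Lemma

**Lemma A.1.** *For every client $k$, $\ \|E^k\|_S^2\le4\beta^3\gamma^2\,T(\sigma^2+\omega^2)/D$.*

*Proof.* Let $r_t$, $w_t$ and $g_t$ be block $d_t$ of $E^k[t]$, $E^k[t+1]$ and $G^k[t]$, respectively. Iteration $t$ reads $r_t$, overwrites it with $w_t$, and changes no other block of the memory. Since $E^k[0]=0$,

$$
\sum_{t<T}\big(|w_t|^2-|r_t|^2\big)=|E^k[T]|^2\ge|r_T|^2 .
$$

With $q=\sqrt{1-\delta}$, this and Assumption 4.5 give

$$
\sum_{t\le T}|r_t|^2\le\sum_{t<T}|w_t|^2\le q^2\sum_{t<T}|r_t+\gamma g_t|^2 .
$$

Take expectations and square roots. The triangle inequality in $L^2$ yields

$$
\|E^k\|_S\le q\,\|E^k\|_S+q\gamma\sqrt{T(\sigma^2+\omega^2)/D}.
$$

The claim follows because $q/(1-q)=q(1+q)/\delta\le 2q/\delta=2\beta^{3/2}$. ∎

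### A.3 Main Proof

Each step of (5) changes one block, so Assumption 4.1(a) gives

$$
F(\widetilde A[t+1])\le F(\widetilde A[t])-\gamma\langle V[t],\bar G[t]\rangle+\frac{L\gamma^2}{2}|\bar G[t]|^2 .
$$

Under $\mathbb E_t$, the tuple $V[t]$ is fixed, and the sampled block of $\bar G[t]$ has mean $U_{(d_t)}[t]$ and variance at most $\sigma_{d_t}^2/K$. Sum over $t=0,\dots,T$, use $F\ge F^*$, and take expectations:

$$
\langle U,V\rangle_S\le\frac{F_0}{\gamma}+\frac{L\gamma}{2}\Big(\|U\|_S^2+\frac{N\sigma^2}{KD}\Big). \tag{6}
$$

Both $U[t]-V[t]$ and $\bar E[t]$ are determined by $\mathcal F[t]$. So (2), Assumption 4.1(b) and the triangle inequality give

$$
\|U-V\|_S\le\Lambda\|\bar E\|_S\le\Lambda\max_k\|E^k\|_S. \tag{7}
$$

Expanding the squares shows that

$$
\tfrac34\|U\|_S^2\ \le\ \tfrac34\|U\|_S^2+\|\tfrac12U-V\|_S^2\ =\ \langle U,V\rangle_S+\|U-V\|_S^2 .
$$

Insert (6), (7) and Lemma A.1, and use $L\gamma/2\le1/4$. This gives

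$$
\frac{\|U\|_S^2}{N}\le\frac{2F_0}{\gamma N}+\frac{L\gamma\sigma^2}{KD}+\frac{8\Lambda^2(\sigma^2+\omega^2)}{D}\cdot\frac{\beta^3\gamma^2T}{N}. \tag{8}
$$

Finally, the definition of $\gamma$ implies

$$
\frac1\gamma\le2L+\frac{\sqrt{N/K}+\beta N^{1/3}}{\varrho},\qquad
\gamma\le\varrho\sqrt{\frac KN},\qquad
\beta^3\gamma^2T=(\gamma\beta T^{1/3})^2\,\beta T^{1/3}\le\varrho^2\beta N^{1/3}.
$$

Substituting these into the three terms of (8), in order, gives (3). ∎

## B PROOF OF PROPOSITION 4.2

Take $D=N$ scalar blocks, one client, exact gradients, and

$$
F(A)=\sin\Big(\sum_dA_{(d)}\Big),\qquad A[0]=0,\qquad \mathtt{Compress}(x)=\frac{x}{64},\qquad \varrho=\frac{16}{\sqrt N}.
$$

Then $F_0=1$, $\sigma=0$, $\omega_d=1$ and $\gamma\le16/N$. The constants $\delta=1-(63/64)^2$ and $\beta$ do not depend on $N$. Choose any $L\in[1,\sqrt N]$. Assumption 4.1(a) holds, and for $L=\sqrt N$ each $\nabla_dF$ is also $L$-Lipschitz in $A$. The bound (4) equals

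$$
\frac{8L}{N}+\frac14+\Big[\frac{\sqrt N}{4}+\frac{2048L^2}{N}\Big]\frac{\beta}{N^{2/3}},
$$

which tends to $1/4$ as $N\to\infty$.

Each iteration increases $\sum_d|E_{(d)}[t]|$ by at most $\gamma$, so $\mathbb E|E_{(d_t)}[t]|\le\gamma t/D\le\gamma$. For $s_t=\sum_dA_{(d)}[t]$, it follows that

$$
\mathbb E|s_{t+1}-s_t|\le\frac{2\gamma}{64}\le\frac1{2N}.
$$

Hence $\mathbb E|s_t|\le1/2$ for every $t\le T$, and

$$
\mathbb E\Big[\frac1D\sum_d|\nabla_dF(A[t])|^2\Big]=\mathbb E\cos^2s_t\ge1-\mathbb E|s_t|\ge\frac12 .
$$

The left side of (3) is therefore at least $1/2$, which exceeds (4) for large $N$. ∎
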